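# A determinant proof of rapid mixing for the edge exchange chain on spanning trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the bound $2n^2m(n\log m+\log\varepsilon^{-1})$ of Fehrenbach and Rüschendorf for the mixing time of the edge exchange chain on the spanning trees of a connected graph with $n$ nodes and $m$ edges. A function on spanning trees is multiplied by a determinant and expanded in an orthonormal basis. Parseval's identity then bounds the spectral gap, without paths, induction or negative correlation. The resulting mixing bound is smaller by a factor $n$. The proof allows positive edge weights, so it also covers their weighted chains for forests with roots and for connected spanning subgraphs. Sharper mixing bounds are known. The contribution of this paper is the proof.

**Keywords:** spanning trees, Markov chain, mixing time, spectral gap, determinant, rooted forests, connected subgraphs

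## 1 Introduction

Kirchhoff's formula for the number of spanning trees rests on a simple property of a connected graph $G=(V,E)$. If one row is deleted from the oriented incidence matrix, then a maximal minor equals $\pm1$ when its columns form a spanning tree, and $0$ otherwise. We show that this property also explains why the natural Markov chain on spanning trees is rapidly mixing.

The chain $\mathfrak M_s(G)$ tries in each step to replace a random edge of the current tree by a random edge of $G$. Let $n=|V|\ge2$ and $m=|E|$. The main theorem of Fehrenbach and Rüschendorf (2005, Theorem 3.3) states that its mixing time satisfies

$$\tau_s(\varepsilon)\le 2n^2m\,(n\log m+\log\varepsilon^{-1}),\qquad 0<\varepsilon<1. \tag{1.1}$$

Their proof builds a multicommodity flow recursively from the paths of Cordovil and Moreira (1993) and controls its congestion by two further inductions.

Several other methods apply to this chain. Feder and Mihail (1992) had obtained a bound of the same order for balanced matroids, using negative correlation in all minors. Jerrum and Son (2002) reached the order $nm\log n$, for fixed $\varepsilon$, by an inductive estimate of the log-Sobolev constant. Anari, Liu, Oveis Gharan, and Vinzant (2019) proved that the related down-up walk has spectral gap at least $1/r$ on every matroid of rank $r$. They combined the trickle-down theorem of Oppenheim (2018) with a local-to-global theorem.

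The simplest earlier route to (1.1) that we know is the Bochner argument of Chen and Liu (2026, Section 2); see also Guo and Zhang (2026). For the Laplacian $\mathcal L$ of the down-up walk, it uses irreducibility to reduce the gap to an inequality $\mathcal L^2\succeq\gamma\mathcal L$. It then decomposes $\mathcal L^2$ over the links of codimension two and relates each piece to the spectrum of a local walk. To obtain (1.1), one must also bound the second eigenvalue of these local walks from the structure of matroids of rank two, and compare the down-up walk with $\mathfrak M_s(G)$.

The proof below needs none of these steps. It uses no auxiliary chain and no local eigenvalue estimate, and irreducibility is a consequence of it. We observe that two sets of coefficients in an orthonormal expansion vanish, and the spectral gap follows in the single line (3.4). This gives

$$\tau_s(\varepsilon)\le 2nm\,(n\log m+\log\varepsilon^{-1}), \tag{1.2}$$

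which implies (1.1). Unlike the Bochner argument, the proof needs a determinantal representation and does not cover all matroids. It also does not reach the order of Jerrum and Son.

The ingredients have a history. Lyons (2003) treats spanning trees and other determinantal measures through alternating tensors. Multiplying a symmetric function by a determinant is the ground state transformation for free fermions. It is used by Chafaï (2026) and Suzuki (2026) to prove Poincaré inequalities for the Ginibre ensemble, and the Hermite–Slater expansion in Section 4 of Chafaï's paper is the closest precedent for our method. The first inequality in (3.4) is the counting step in the Fourier proof of the inequality of Efron and Stein (1981). We are not aware of an earlier application of these ideas to the exchange chain.

Section 2 defines the chain and recalls the standard passage from a spectral gap to a mixing time. Section 3 contains the proof. Sections 4 and 5 apply it to forests with roots and to connected spanning subgraphs.

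## 2 Markov chain on spanning trees

Let $G=(V,E)$ be a connected, loop-free graph with $n\ge2$ nodes and $m$ edges, and put $r:=n-1$. Parallel edges are allowed. We regard spanning trees as sets of $r$ edges and write $\mathrm{ST}(G)$ for the set of all of them. Two trees are neighbours, $X\sim Y$, if $|X\cap Y|=r-1$.

Given edge weights $w_e>0$, let $\pi$ be the distribution on $\mathrm{ST}(G)$ with $\pi(X)$ proportional to $\prod_{e\in X}w_e$, and let $\hat\pi:=\min_X\pi(X)$. From a state $X$, the chain $\mathfrak M_w(G)$ moves as follows.

1) Choose $e\in X$ and $f\in E$ uniformly and independently, and put $Y:=(X\setminus\{e\})\cup\{f\}$.

2) If $Y\in\mathrm{ST}(G)$, move to $Y$ with probability $\frac12\min\{1,\pi(Y)/\pi(X)\}$. In all other cases stay at $X$.

For $w\equiv1$ the distribution $\pi$ is uniform and the chain is $\mathfrak M_s(G)$. Let $P$ be the transition matrix. The mixing time $\tau_w(\varepsilon)$ is the first time from which on $\|P^t(X,\cdot)-\pi\|_{TV}\le\varepsilon$ holds for every $X$.

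For $\varphi:\mathrm{ST}(G)\to\mathbb R$ define

$$\mathcal E(\varphi):=\sum_{\{X,Y\}:\,X\sim Y}\min\{\pi(X),\pi(Y)\}\,\big(\varphi(X)-\varphi(Y)\big)^2 .$$

The next proposition is the usual eigenvalue bound; see Diaconis and Stroock (1991). We include its proof to fix the constants.

**Proposition 2.1** *Suppose that $\sum_X\pi(X)\varphi(X)^2\le\mathcal E(\varphi)$ whenever $\sum_X\pi(X)\varphi(X)=0$. Then for all $\varepsilon\in(0,1)$*

$$\tau_w(\varepsilon)\le rm\,(\log\hat\pi^{-1}+2\log\varepsilon^{-1}).$$

**Proof:** Put $K:=2rm$. For $X\sim Y$ we have $\pi(X)P(X,Y)=\min\{\pi(X),\pi(Y)\}/K$. Hence $P$ is self-adjoint on $L^2(\pi)$, and $\langle\varphi,(I-P)\varphi\rangle_\pi=\mathcal E(\varphi)/K$. By the hypothesis and $P(X,X)\ge\frac12$, the eigenvalues of $P$ on functions of mean zero lie in $[0,1-1/K]$. Applying this to $h:=\mathbf 1_{\{X\}}/\pi(X)-1$ gives

$$\|P^t(X,\cdot)-\pi\|_{TV}=\tfrac12\|P^th\|_{L^1(\pi)}\le\tfrac12\|P^th\|_{L^2(\pi)}\le\tfrac12e^{-t/K}\hat\pi^{-1/2}.$$

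For $t\ge\lfloor K\log(\hat\pi^{-1/2}\varepsilon^{-1})\rfloor$ the right side is at most $\frac12e^{1/K}\varepsilon$. This is at most $\varepsilon$ because $K\ge2$. $\square$

## 3 Bounding the mixing time

We first write the classical fact from the introduction in orthonormal coordinates. We say that $x=(x_1,\dots,x_r)\in E^r$ *lists* the set $\{x_1,\dots,x_r\}$.

**Lemma 3.1** *There are an orthonormal basis $u_1,\dots,u_m$ of $\mathbb R^E$ and a constant $\kappa>0$ such that $D(x):=\det\big(u_i(x_k)\big)_{1\le i,k\le r}$ satisfies*

$$D(x)^2=\begin{cases}\kappa\,\pi(X),&\text{if $x$ lists a spanning tree $X$,}\\ 0,&\text{otherwise.}\end{cases} \tag{3.1}$$

**Proof:** Orient the edges and delete the row of one node $v_0$ from the incidence matrix. Columns that repeat an edge or contain a cycle are linearly dependent. For a spanning tree, order the other nodes by their distance from $v_0$ in the tree, and match each with its edge towards $v_0$. The corresponding submatrix is then triangular with diagonal entries $\pm1$.

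Now multiply each column $e$ by $\sqrt{w_e}$. The maximal minors then satisfy (3.1), and in particular the $r$ rows are independent. Orthonormalising the rows multiplies all these minors by the same nonzero number. Call the new rows $u_1,\dots,u_r$ and extend them to an orthonormal basis. $\square$

**Theorem 3.2** *If $\varphi:\mathrm{ST}(G)\to\mathbb R$ satisfies $\sum_X\pi(X)\varphi(X)=0$, then*

$$\sum_X\pi(X)\varphi(X)^2\le\mathcal E(\varphi).$$

**Proof:** For every forest $S$ with $r-1$ edges, fix a spanning tree $T_S\supset S$ of largest probability. If $x\in E^r$ lists a spanning tree $X$, put

$$F(x):=\varphi(X)\,D(x),\qquad R(x):=\varphi\big(T_{\{x_2,\dots,x_r\}}\big)\,D(x).$$

Put $F(x)=R(x)=0$ for all other $x$. The products $u_{j_1}(x_1)\cdots u_{j_r}(x_r)$, with $j\in\{1,\dots,m\}^r$, form an orthonormal basis of $\mathbb R^{E^r}$. Let

$$\hat F(j):=\sum_{x\in E^r}F(x)\,u_{j_1}(x_1)\cdots u_{j_r}(x_r)$$

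be the coefficients of $F$ in this basis, and define $\hat R(j)$ in the same way. Since $F$ changes sign when two arguments are interchanged, so does $\hat F$. We claim that

$$\hat F(j)=0\quad\text{if } j_1,\dots,j_r\le r, \tag{3.2}$$

$$\hat R(j)=0\quad\text{if } j_1>r. \tag{3.3}$$

By antisymmetry it suffices to check (3.2) for $j=(1,\dots,r)$. Summing over the permutations $\sigma$ of $\{1,\dots,r\}$, we get from Leibniz's formula and (3.1)

$$r!\,\hat F(1,\dots,r)=\sum_\sigma\operatorname{sgn}(\sigma)\hat F\big(\sigma(1),\dots,\sigma(r)\big)=\sum_xF(x)D(x)=r!\,\kappa\sum_X\pi(X)\varphi(X)=0 .$$

For (3.3), fix $x_2,\dots,x_r$. As a function of $x_1$, $R$ is a constant multiple of $D$. Expanding $D$ along its first column shows that this function is a linear combination of $u_1,\dots,u_r$. It is therefore orthogonal to $u_{j_1}$ for $j_1>r$.

By (3.2), every nonzero coefficient of $F$ has an index larger than $r$ in at least one of the $r$ positions, and $\hat F(j)^2$ is symmetric in these positions. Parseval's identity and (3.3) thus give

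$$\|F\|^2=\sum_j\hat F(j)^2\le r\sum_{j:\,j_1>r}\hat F(j)^2=r\sum_{j:\,j_1>r}\big(\hat F(j)-\hat R(j)\big)^2\le r\,\|F-R\|^2. \tag{3.4}$$

Each tree is listed by $r!$ tuples, and by $(r-1)!$ tuples once its first edge is prescribed. Inserting (3.1) and dividing by $r!\,\kappa$ turns (3.4) into

$$\sum_X\pi(X)\varphi(X)^2\le\sum_S\ \sum_{X\supset S}\pi(X)\big(\varphi(X)-\varphi(T_S)\big)^2. \tag{3.5}$$

In a nonzero term on the right we have $X\sim T_S$ and $\pi(X)=\min\{\pi(X),\pi(T_S)\}$. No pair $\{X,T_S\}$ occurs twice, since it determines $S=X\cap T_S$. So the right side is at most $\mathcal E(\varphi)$. $\square$

**Theorem 3.3** *Let $G$ be a connected, loop-free graph with $n\ge2$ nodes, $m$ edges and positive edge weights $w$. Put $W:=\max_ew_e/\min_ew_e$. Then for all $\varepsilon\in(0,1)$*

$$\tau_w(\varepsilon)\le 2nm\,\big(n\log(mW)+\log\varepsilon^{-1}\big).$$

*In particular, $\mathfrak M_s(G)$ satisfies (1.2) and hence (1.1).*

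**Proof:** There are at most $m^r$ spanning trees, and their probabilities differ by a factor of at most $W^r$. Hence $\hat\pi^{-1}\le(mW)^r$. Now apply Proposition 2.1, whose hypothesis is Theorem 3.2. For $\mathfrak M_s(G)$ we have $W=1$. $\square$

**Remark:** The proof of (3.5) works with any numbers $c_S$ in place of $\varphi(T_S)$. Guo and Mousa (2026) use Poincaré inequalities with such free values for another chain. Taking $c_S$ to be the conditional mean of $\varphi$ given $X\supset S$ recovers the known lower bound $1/r$ for the gap of the down-up walk on spanning trees.

## 4 Forests with roots

A forest with roots in a nonempty loop-free graph $G$ is a spanning forest with one marked node in each component. As in Fehrenbach and Rüschendorf (2005, Section 5), let $G'$ arise from $G$ by adding a node $\rho$ joined to every node of $G$. Joining the marked nodes to $\rho$ is a bijection from the forests with roots onto $\mathrm{ST}(G')$. The degree $\|X\|$ of $\rho$ in $X\in\mathrm{ST}(G')$ equals the number of components of the forest.

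For $\lambda>0$, give the edges at $\rho$ weight $\lambda$ and all other edges weight $1$. Then $\pi(X)$ is proportional to $\lambda^{\|X\|}$, and $\mathfrak M_w(G')$ is the chain $\mathfrak M_s^\lambda(G')$ of their Definition 5.3.

**Theorem 4.1** *Let $n$ and $m$ be the numbers of nodes and edges of $G'$, and let $\lambda':=\max\{\lambda,\lambda^{-1}\}$. For all $\varepsilon\in(0,1)$ the mixing time of $\mathfrak M_s^\lambda(G')$ satisfies*

$$\tau_\lambda(\varepsilon)\le 2nm\,\big(n\log(m\lambda')+\log\varepsilon^{-1}\big). \tag{4.1}$$

**Proof:** Apply Theorem 3.3 to $G'$, where $W\le\lambda'$. $\square$

This implies their Theorem 5.5, whose bound is larger by the factor $n\lambda'$.

## 5 Connected, spanning subgraphs

Let $G$ be as in Section 2. Following Fehrenbach and Rüschendorf (2005, Section 6), form $G''$ by subdividing every edge once, and call one half of each edge its right half. For $X\in\mathrm{ST}(G'')$, let $A(X)$ be the set of edges of $G$ whose right half lies in $X$.

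A spanning tree of $G''$ consists of both halves of the edges of some $T\in\mathrm{ST}(G)$, together with one freely chosen half of every other edge. Hence $X\mapsto(A(X),T)$ is a bijection onto the pairs consisting of a connected spanning subgraph $A$ of $G$ and a spanning tree of $A$.

Give the right halves weight $\lambda>0$ and the other halves weight $1$. Then $\pi(X)$ is proportional to $\lambda^{|A(X)|}$, and $\mathfrak M_w(G'')=(X_t)$ is the chain of their Definition 6.2.

**Theorem 5.1** *The mixing time $\tau_\lambda$ of this chain satisfies (4.1), where $n$ and $m$ now count the nodes and edges of $G''$. For $t\ge\tau_\lambda(\varepsilon)$, the law of $A(X_t)$ is within total variation distance $\varepsilon$ of the distribution proportional to $\lambda^{|A|}\,|\mathrm{ST}(A)|$ on the connected spanning subgraphs of $G$.*

**Proof:** The first claim is Theorem 3.3 for $G''$, with $W=\lambda'$. By the bijection, the stated distribution is the image of $\pi$ under $X\mapsto A(X)$. Taking images does not increase total variation distance. $\square$

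This implies the bound of their Theorem 6.3. As in their paper, the limit distribution on connected spanning subgraphs is in general not uniform.
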